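# Minimax rates for functional data with arbitrary numbers of observations per subject

Claude

*Autonomous unpublished manuscript*

The mean and covariance functions of functional data are usually estimated by smoothing the pooled observations with one weight per subject. Sharp optimality theory for this problem has been confined to subjects with comparable numbers of observations. We determine the minimax $L_2$ risks of both functions, up to constant factors, for every vector of sample sizes $(N_1,\ldots,N_n)$. The rates are attained by spline estimators whose subject weights change with the resolution level. In unbalanced designs, pooled penalized smoothers can lose a power of $n$ whichever weights they use.

Keywords: covariance function; functional data analysis; minimax rate; splines; unbalanced design; weighting schemes

## 1. Introduction

Most analyses of functional data begin with estimates of the mean and covariance functions. The standard approach smooths the pooled observations with local polynomials [11,18,19], reproducing kernels [3,4,7] or penalized splines [16]. Its optimality is well understood when each of $n$ subjects has about $\bar N$ observations at random times. For smoothness $p$, the minimax squared $L_2$ risk of the mean is $n^{-1}+(n\bar N)^{-2p/(2p+1)}$ [4]. For the covariance, over a bivariate approximation class, it is $n^{-1}+(n\bar N^2)^{-p/(p+1)}$ [17].

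In longitudinal studies the numbers of observations $N_i$ can differ by orders of magnitude, and this has been treated as a problem of choosing weights. The paper [19] compared equal weight per observation (OBS) with equal weight per subject (SUBJ), and [20] minimized the resulting error bounds over all weights. Xiao [16], the starting point of the present work, derived bounds for penalized splines with general weights and described the SUBJ rate, which involves the harmonic mean of the $N_i$, as optimal. Recently, [7] proved lower bounds for the mean that involve the arithmetic mean of the $N_i$ and pointed out the gap between the two. To our knowledge, the minimax rate for general $N_i$ has remained unknown for both functions.

This paper finds both rates. First, we give formulas for the minimax risks that hold for every $(N_1,\ldots,N_n)$, with no logarithmic gap (Theorems 3.1 and 4.1). Neither risk is determined by the arithmetic or the harmonic mean of the $N_i$. Both depend on the smoothness of the random curves, which does not enter the rate for the mean in a balanced design.

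Second, we show that optimizing the weights of a pooled smoother is not enough (Theorems 3.2 and 4.3). Sparsely observed subjects are informative about the coarse features of the target, and densely observed subjects about the fine features. One weight per subject cannot use both. For example, with twice differentiable curves, $n$ sparse subjects and $n^{4/5}$ dense subjects each give the rate $n^{-4/5}$ for the mean, and no stable pooled smoother of the combined data does better. The minimax rate for the combined data is $n^{-24/25}$.

Third, unbalance can remove the cost of the second dimension in covariance estimation. If the $N_i$ have a bounded average but a sufficiently heavy tail, the minimax rate for the covariance is the univariate rate $n^{-2p/(2p+1)}$ (Corollary 4.1).

Finally, the upper bounds require neither knowledge nor smoothness of the design density, and the covariance bound requires no smoothness of the mean. The lower bounds hold for every placement of the observation times. The estimators do use the smoothness parameters; adaptation and uniform convergence are not studied here.

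Several ingredients have precedents. Inverse variance weighting with random effects is classical [5]. Subject-specific splines appear in [2], coefficient-specific variance components in [13], and component-specific weights for heteroscedastic principal components in [9]. Using different samples at different resolutions is the idea of multilevel Monte Carlo [8], and nuclear norm methods for covariance functions were studied in [10,15]. The main technical steps here are a Schatten norm bound that avoids logarithmic losses, see (A.5), and a family of Gaussian processes that is least favorable at all pairs of resolutions at once, see (A.7).

### 1.1. Functional data model

Let $\mathcal T=[0,1]$. We observe $(T_{ij},Y_{ij})$ with

$$Y_{ij}=\mu(T_{ij})+X_i(T_{ij})+\epsilon_{ij},\qquad 1\le j\le N_i,\quad 1\le i\le n.$$

Here $\mu$ is the mean function, the $X_i$ are copies of a measurable centered process $X$ with covariance function $\sigma$, and the $\epsilon_{ij}$ are centered errors. The $N_i$ are non-random and are ordered so that $N_1\ge\cdots\ge N_n\ge1$. We assume $n\ge5$ and put $N=\sum_iN_i$. For covariance estimation we also assume $N_n\ge2$.

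### 1.2. Notation

The $L_2$ norm on $\mathcal T$ or $\mathcal T^2$ is $\|\cdot\|$. A kernel is identified with its integral operator, $f\otimes g$ is the kernel $f(s)g(t)$, and $A^*$ is the adjoint of $A$. The Schatten norm $\|A\|_{S_r}$ is the $\ell_r$ norm of the singular values. Thus $\|A\|_{S_1}$ is the nuclear norm and $\|A\|_{S_2}=\|A\|$.

We fix $p>0$, $\alpha>0$, $M\ge1$ and an integer $m>p\vee(\alpha/2)$. We write $a\preceq b$ if $a\le Cb$ with $C$ depending only on fixed parameters, never on $n$ or the $N_i$. We write $a\simeq b$ if $a\preceq b\preceq a$.

The letters $H,J,K,L$ always range over $\{1,2,4,8,\ldots\}$, including in sums and infima. Let $\mathcal S_K$ be the space of piecewise polynomials of degree less than $m$ on $K$ equal cells, and let $\Pi_K$ be the orthogonal projection onto it. The kernel of $\Pi_K$ is bounded by $m^2K$. As in [1], put $D_1=\Pi_1$ and $D_K=\Pi_K-\Pi_{K/2}$. These projections have mutually orthogonal ranges, and $D_K$ has rank at most $mK$.

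The design enters the results through

$$N_i(K)=N_i\wedge K^{\alpha+1},\qquad \mathcal I(K)=\sum_{i=1}^nN_i(K),\qquad \mathcal I(J,K)=\sum_{i=1}^nN_i(J)N_i(K).$$

### 1.3. Organization of the paper

Section 2 defines the estimators. Sections 3 and 4 treat the mean and the covariance, respectively. The Appendix contains all proofs, followed by the technical lemmas.

## 2. Spline estimators

Fix $L$ and let $B(t)=\Pi_L(\cdot,t)$, so that $\langle B(t),f\rangle=f(t)$ for $f\in\mathcal S_L$. A set of at least $N/3$ observations, specified below, is reserved for estimating the Gram operator. Average $B(T_{ij})\otimes B(T_{ij})$ over this set, raise all eigenvalues below $1/M$ to $1/M$, and call the resulting operator on $\mathcal S_L$ $\widehat G$. For a nonempty set $O$ of unreserved observations of subject $i$, define

$$u(O)=\frac1{|O|}\sum_{j\in O}Y_{ij}\,\widehat G^{-1}B(T_{ij}).$$

### 2.1. Mean function estimation

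List the observations subject by subject and reserve those in even positions. Let $O_i$ be the set of remaining observations of subject $i$. Define

$$\widehat\mu=\sum_{K\le L}\ \sum_{i:\,O_i\ne\emptyset}w_{iK}\,D_Ku(O_i),\qquad w_{iK}=\frac{|O_i|\wedge K^{\alpha+1}}{\sum_l(|O_l|\wedge K^{\alpha+1})}.$$

The weights resemble SUBJ at coarse levels and OBS at fine levels. We choose $L$ to attain

$$r_\mu=\inf_L\{L^{-2p}+V_\mu(L)\},\qquad V_\mu(L)=\sum_{K\le L}\frac{K}{\mathcal I(K)}.\tag{2.1}$$

### 2.2. Covariance function estimation

Suppose that $\alpha\le2p$. For $J\le K$, define

$$e(J,K)=\frac{JK}{\mathcal I(J,K)}\wedge\frac1{J^{\alpha+1}K^{\alpha}},$$

and let

$$r_\sigma=\inf_L\{L^{-2p}+V_\sigma(L)\},\qquad V_\sigma(L)=\sum_{J\le K\le L}e(J,K).\tag{2.2}$$

With $\pi(J,K)=J^{\alpha+2}K^{\alpha+1}/\mathcal I(J,K)$, we have

$$e(J,K)=J^{-\alpha-1}K^{-\alpha}\{\pi(J,K)\wedge1\},\qquad 2\le\frac{\pi(2J,K)}{\pi(J,K)}\le2^{\alpha+2}.\tag{2.3}$$

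Let $L$ be the largest level with $V_\sigma(L)\le L^{-2p}/5$. It exists because $V_\sigma(1)=1/n$. For $K\le L$, let $J_K$ be the largest $J\le K$ with $\pi(J,K)\le1/5$. The value $J=1$ qualifies, since $e(1,K)\le L^{-2p}/5\le K^{-\alpha}/5$.

Reserve the subjects $1,4,7,\ldots$ for $\widehat G$. For $l\le n/3$ and $i\in\{3l-1,3l\}$, take two disjoint sets $O_i,O_i'$ of $\lfloor N_{3l}/2\rfloor$ observations of subject $i$. The mean is removed by forming

$$u_l=\frac{u(O_{3l-1})-u(O_{3l})}{\sqrt2},\qquad v_l=\frac{u(O'_{3l-1})-u(O'_{3l})}{\sqrt2}.$$

For $J\le K\le L$ and $H=J\wedge J_K$, put

$$\widetilde\sigma_{JK}=\sum_lw_l\,(D_Ju_l)\otimes(D_Kv_l),\qquad w_l=\frac{N_{3l}(H)N_{3l}(K)}{\sum_kN_{3k}(H)N_{3k}(K)}.\tag{2.4}$$

Let $\widehat\sigma_{JK}$ be the $L_2$ projection of $\widetilde\sigma_{JK}$ onto the nuclear norm ball of radius $\nu_{JK}=2^\alpha M(JK)^{-\alpha/2}$. This amounts to soft thresholding the singular values. The estimator is

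$$\widehat\sigma=\sum_{K\le L}\widehat\sigma_{KK}+\sum_{J<K\le L}(\widehat\sigma_{JK}+\widehat\sigma_{JK}^*).$$

It may be projected onto the positive semidefinite kernels without increasing its error.

### 2.3. Pooled penalized smoothers

We compare these estimators with the following class. For the mean, let $d=1$, with data points $x=T_{ij}$ and responses $Z_x=Y_{ij}$. For the covariance, let $d=2$, with data points $x=(T_{ij},T_{ik})$, $j\ne k$, and let $Z_x$ be the product of the two residuals from the true mean.

Take weights $w_x\ge0$ that are constant within subjects and sum to one. Let $W_i$ be the total weight of subject $i$, and put $\tau=\sum_xw_x^2$. A *pooled smoother* minimizes

$$\sum_xw_x\{Z_x-f(x)\}^2+\mathrm{pen}(f),\qquad f\in\mathcal F.$$

Here $\mathcal F$ is a finite-dimensional space of functions, symmetric if $d=2$, that contains the constants. The penalty is a nonnegative quadratic form that vanishes on constants. The weights, the space and the penalty may depend on the times but not on the responses. The penalized splines of [16] have this form for any fixed knots and smoothing parameter, given the true mean when $d=2$.

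We call the smoother *stable* if, for a fixed $C_0$ and all $f\in\mathcal F$,

$$\sum_xw_xf(x)^2\le C_0\|f\|^2,\qquad \sum_xw_x^2f(x)^2\ge C_0^{-1}\tau\|f\|^2.\tag{2.5}$$

This is the usual comparison of empirical and theoretical norms. For the mean estimator of [16], it follows from the assumptions made there; see Lemmas A.3, A.7 and A.8 of that paper. Define

$$r_d^{\rm pool}=\inf_{y\ge1}\Big\{y^{-2p}+\frac{y^d}{\sum_i(N_i\wedge y)^d}\Big\}.$$

This is the order obtained by minimizing the error bounds of [16] over the weights and the effective bandwidth.

## 3. Minimax properties of mean function estimator

**Assumption 1.** (a) The $X_i$, the $\epsilon_{ij}$ and the $T_{ij}$ form three mutually independent i.i.d. families. (b) The $T_{ij}$ have a density $\rho$ with $M^{-1}\le\rho\le M$. (c) $|\mu(t)|$, $\mathbb EX(t)^2$ and $\mathbb E\epsilon_{ij}^2$ are at most $M$ for all $t$.

**Assumption 2 (Smoothness of the curves).** $\mathbb E\|X-\Pi_KX\|^2\le MK^{-\alpha}$ for all $K$.

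Brownian motion has $\alpha=1$, and a process with $r$ bounded mean square derivatives has $\alpha=2r$. Let $\mathcal P_\mu$ be the class of models that satisfy Assumptions 1–2 and $\|\mu-\Pi_K\mu\|^2\le MK^{-2p}$ for all $K$. The last condition holds on a ball of the Hölder space $\mathcal C^p(\mathcal T)$.

**Theorem 3.1 (Mean function: minimax rate for arbitrary sample sizes).** *For all $N_1,\ldots,N_n$,*

$$\inf_{\widetilde\mu}\sup_{\mathcal P_\mu}\mathbb E\|\widetilde\mu-\mu\|^2\ \simeq\ \sup_{\mathcal P_\mu}\mathbb E\|\widehat\mu-\mu\|^2\ \simeq\ r_\mu,$$

*where the infimum is over all estimators. The lower bound uses only Gaussian models with $\mu$ in a Hölder ball, and it also holds for any deterministic observation times.*

To interpret (2.1), note that a coefficient of $X_i$ at level $K$ has variance about $K^{-\alpha-1}$ and is measured with error variance about $1/N_i$. Subject $i$ therefore supplies information $N_i(K)$ about each coefficient of $\mu$ at that level. If all $N_i$ equal $\bar N$, then $V_\mu(L)\simeq n^{-1}+L/(n\bar N)$, and we recover the rate of [4] for every $\alpha$.

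**Theorem 3.2 (Mean function: lower bound for pooled smoothers).** *Conditionally on the times, every stable pooled smoother has worst-case risk over $\mathcal P_\mu$ at least a constant multiple of*

$$\tau^{2p/(2p+1)}+\sum_iW_i^2\ \succeq\ r_1^{\rm pool}.$$

Thus the bounds of [16] describe the true worst-case behavior of pooled smoothers. The next result shows how far this can be from optimal. A *two-cohort design* has $n_1$ subjects with $N_*\ge2$ observations each, where $1\le n_1\le n/2$, and $n-n_1$ subjects with two observations each.

**Corollary 3.1 (Mean function: two cohorts).** *In a two-cohort design,*

$$r_\mu\simeq n^{-\frac{2p}{2p+1}}\wedge\Big\{n^{-\frac{\alpha}{\alpha+1}}n_1^{-\frac1{\alpha+1}}+N^{-\frac{2p}{2p+1}}\Big\},\qquad r_1^{\rm pool}\succeq n^{-\frac{2p}{2p+1}}\wedge n_1^{-1}.$$

Table 1 gives an example. For large $N_*$, a pooled smoother does no better than the better cohort alone, whereas the minimax rate improves on both.

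Table 1. Rates for the mean with $p=2$, $\alpha=4$, $n_1\simeq n^{4/5}$ and $N_*\ge n^{2/5}$

| Data and method | Rate |
|---|---|
| Sparse cohort alone, minimax | $n^{-4/5}$ |
| Dense cohort alone, minimax | $n^{-4/5}$ |
| Both cohorts, any stable pooled smoother | at best $n^{-4/5}$ |
| Both cohorts, minimax | $n^{-24/25}$ |

If the curves are smoother than the mean, so that $\alpha>2p$, even one densely observed subject changes the exponent of the minimax rate.

## 4. Minimax properties of covariance function estimator

Let $q$ be the smallest multiple of 4 that exceeds $2+2/\alpha$. In particular, $q=4$ when $\alpha>1$.

**Assumption 3 (Higher moments).** (a) $\mathbb E|X(t)|^{2q}$ and $\mathbb E|\epsilon_{ij}|^{2q}$ are at most $M$ for all $t$. (b) $\mathbb E\|X-\Pi_KX\|^4\le M^2K^{-2\alpha}$ for all $K$.

Let $\mathcal P_\sigma$ be the class of models that satisfy Assumptions 1–3 and

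$$\|\sigma-\Pi_K\sigma\Pi_K\|^2\le MK^{-2p}\quad\text{for all }K.\tag{4.1}$$

Throughout this section we take

$$p-\tfrac12\le\alpha\le2p.$$

This is the full range of interest. On the one hand, Assumptions 1–2 imply (4.1) with $p=\alpha/2$, up to constants. On the other hand, (4.1) gives $\mathrm{tr}(D_K\sigma D_K)\preceq K^{1/2-p}$, which implies Assumption 2 with $\alpha=p-1/2$ when $p>1/2$. The lower endpoint corresponds to the class in [17], and the upper endpoint covers the smooth sample paths of [3].

### 4.1. Arbitrary sample sizes

**Theorem 4.1 (Covariance function: minimax rate for arbitrary sample sizes).** *For all $N_1,\ldots,N_n\ge2$,*

$$\inf_{\widetilde\sigma}\sup_{\mathcal P_\sigma}\mathbb E\|\widetilde\sigma-\sigma\|^2\ \simeq\ \sup_{\mathcal P_\sigma}\mathbb E\|\widehat\sigma-\sigma\|^2\ \simeq\ r_\sigma.$$

*The lower bound uses only Gaussian models with $\mu=0$, and it also holds for any deterministic observation times.*

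The first entry of $e(J,K)$ is the variance of an optimally weighted estimate of the block $D_J\sigma D_K$. The second comes from the nuclear norm bound that this block satisfies because $\sigma$ is a covariance. Unlike the bounds of [16], the rate contains no term for mean estimation, although $\mu$ is only assumed bounded.

When $\alpha=p-1/2$, the second entry does not affect $r_\sigma$. Equal $N_i$ then give the rate $n^{-1}+(n\bar N^2)^{-p/(p+1)}$ of [17], which has the same order as $r_2^{\rm pool}$. For this $\alpha$, therefore, the gains found below are due entirely to unbalance.

The theorem also applies to classical smoothness classes, with no separate assumption on the curves. Define

$$r_\sigma^\circ=\sup_{J\le K}\{K^{-2p}\wedge e(J,K)\}.$$

**Theorem 4.2 (Covariance function: Hölder classes).** *Let $\alpha=p$. Consider the models satisfying Assumption 1 in which the curves and errors are Gaussian and $\sigma$ lies in a fixed ball of $\mathcal C^p(\mathcal T^2)$ centered at zero. Their minimax risk $\mathcal R$ satisfies*

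$$r_\sigma^\circ\preceq\mathcal R\preceq r_\sigma\preceq r_\sigma^\circ\log^2n.$$

This gives the exact order whenever $r_\sigma\simeq r_\sigma^\circ$, as in Corollary 4.1 below. We do not determine the logarithmic factor for this subclass in general.

**Theorem 4.3 (Covariance function: lower bound for pooled smoothers).** *Let $\alpha\le p$. Conditionally on the times, every stable pooled smoother has worst-case risk at least a constant multiple of*

$$\tau^{p/(p+1)}+\sum_iW_i^2\ \succeq\ r_2^{\rm pool},$$

*both over $\mathcal P_\sigma$ and over the class in Theorem 4.2.*

### 4.2. Two unbalanced designs

**Corollary 4.1 (Covariance function: heavy-tailed sample sizes).** *Let $N_i=\lceil2(n/i)^{1/\kappa}\rceil$ for a fixed $\kappa\in(1,2)$, and suppose that $\gamma=(\alpha+1)(2-\kappa)\ne1$. Then*

$$r_\sigma\simeq r_\sigma^\circ\simeq n^{-\frac{2p}{2p+d_*}},\qquad d_*=1+\frac{2p-\alpha}{\alpha+1}(1-\gamma)_+,\qquad r_2^{\rm pool}\succeq n^{-\frac{2p}{2p+\kappa}}.$$

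The average number of observations is bounded here, so the design is sparse in the usual classification. We always have $d_*<\kappa$. When $\kappa<2-1/(\alpha+1)$, the covariance can be estimated at the univariate rate.

**Corollary 4.2 (Covariance function: two cohorts).** *Consider a two-cohort design with $N_*\ge n^{(\alpha+1)/(2p)}$ and $n_1\simeq n^\beta$, where $\frac1{2\alpha+3}\vee\frac{2p-\alpha}{2p+1}<\beta<1$. Then*

$$r_\sigma\simeq n^{-\frac{\alpha+\beta}{\alpha+1}}\log n,\qquad r_2^{\rm pool}\succeq n^{-\frac p{p+1}}\wedge n^{-\beta}.$$

Table 2. Rates for the covariance over $\mathcal P_\sigma$ with $p=2$

| Design | $\alpha$ | Minimax rate | Stable pooled smoothers, at best |
|---|---|---|---|
| Heavy tail, $\kappa=3/2$ | $[3/2,2]$ | $n^{-4/5}$ | $n^{-8/11}$ |
| Two cohorts, $\beta=2/3$ | $3/2$ | $n^{-13/15}\log n$ | $n^{-2/3}$ |
| Two cohorts, $\beta=2/3$ | $2$ | $n^{-8/9}\log n$ | $n^{-2/3}$ |

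## Appendix: Technical proofs

**Conventions for the lower bounds.** We use the orthonormal functions $\phi_{Kk},\psi_{Kk}$ of Lemma A.4 and put $\lambda_K=K^{-\alpha-1}$. The errors and all variables denoted by $z$ are independent standard normal. Class membership is checked up to constants. This suffices because all responses can be multiplied by a small constant.

The times are fixed and arbitrary. Our priors do not depend on them, so the bounds can be averaged over a random design. Write $|f|_i^2=\sum_jf(T_{ij})^2$. We repeatedly use

$$v^\top\Sigma^{-1}v\le|v|^2\wedge\lambda^{-1}\qquad\text{if }\Sigma\ge I+\lambda vv^\top.\tag{A.1}$$

### A.1. Proof of the minimax rate for the mean function

**Proof of Theorem 3.1.** *Upper bound.* Let $\mathcal I'(K)=\sum_i(|O_i|\wedge K^{\alpha+1})$. A subject with $N_i\ge2$ retains at least $N_i/3$ observations. Of the $n_0$ subjects with one observation, at least $(n_0-1)/2$ are retained. Hence $\mathcal I(K)\le3\mathcal I'(K)+1\le4\mathcal I'(K)$.

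Use $R,U,\delta$ from Lemma A.1. Since the weights sum to one at each level, $\mathbb E(\widehat\mu\mid\widehat G)=R\mu$. Part (a) of that lemma gives

$$\mathbb E\|R\mu-\mu\|^2\preceq L^{-2p}+L/N$$

and, for $K\le L$,

$$D_KRX=D_KX+D_KR(X-\Pi_LX)+D_KUX.\tag{A.2}$$

The first two terms on the right have second moments $O(K^{-\alpha})$. The $u(O_i)$ are independent given $\widehat G$, so Lemma A.1(b) yields

$$\mathbb E\|\widehat\mu-R\mu\|^2\preceq\sum_{K\le L}\sum_iw_{iK}^2\Big(K^{-\alpha}+\frac K{|O_i|}+\mathbb E\|D_KUX\|^2\Big)\le\sum_{K\le L}\frac{2K}{\mathcal I'(K)}+\mathbb E\|UX\|^2.$$

Finally, $\mathbb E\|UX\|^2\preceq L/N\le L/\mathcal I(L)$. The risk is therefore $O\{L^{-2p}+V_\mu(L)\}$.

*Lower bound.* Now let $L$ be the smallest level with $V_\mu(L)\ge L^{-2p}$. Then $L\ge2$ and $r_\mu\le2(L/2)^{-2p}$. Put $c_K^2=L^{-2p}/\{V_\mu(L)\mathcal I(K)\}$, so that $c_K^2\le1/\mathcal I(K)$ and $\sum_{K\le L}Kc_K^2=L^{-2p}$. For signs $\omega_{Kk}$, let

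$$\mu_\omega=\sum_{K\le L}\sum_{k=1}^Kc_K\omega_{Kk}\psi_{Kk},\qquad X=\sum_{K\le L}\sum_{k=1}^K\lambda_K^{1/2}z_{Kk}\psi_{Kk}.$$

By Lemma A.4(c), the Hölder norm of $\mu_\omega$ is $O(\sum_{K\le L}K^pL^{-p})=O(1)$. The level $K$ part of $X$ has pointwise variance $O(K^{-\alpha})$. Thus $X$ has bounded variance and satisfies Assumption 2 by Lemma A.4(b).

By (A.1), changing $\omega_{Kk}$ produces a Kullback–Leibler divergence of at most

$$2c_K^2\sum_i\big(|\psi_{Kk}|_i^2\wedge K^{\alpha+1}\big).$$

Lemma A.4(a) gives $K^{-1}\sum_k|\psi_{Kk}|_i^2\preceq N_i$. By concavity, the divergence averaged over $k$ is $O\{c_K^2\mathcal I(K)\}=O(1)$. Lemma A.5 now bounds the risk below by a multiple of $\sum_KKc_K^2=L^{-2p}$. $\square$

### A.2. Proofs of the minimax rates for the covariance function

**Proof of Theorem 4.1: upper bound.** Let $L$ be as in Section 2.2. Since $V_\sigma(2L)>(2L)^{-2p}/5$ and $V_\sigma$ is increasing, $r_\sigma\simeq L^{-2p}$. Moreover,

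$$L/N\le L/\mathcal I(1,L)=e(1,L)\le L^{-2p}\le L^{-\alpha}.\tag{A.3}$$

Let $\sigma_{JK}=D_J\sigma D_K=\mathbb E(D_JX\otimes D_KX)$. Then $\|\sigma_{JK}\|_{S_1}\le\mathbb E(\|D_JX\|\|D_KX\|)\le\nu_{JK}$. By (4.1) and orthogonality, it suffices to prove

$$\sum_{J\le K\le L}\mathbb E\|\widehat\sigma_{JK}-\sigma_{JK}\|^2\preceq L^{-2p}.$$

Fix $J\le K\le L$ and write $H=J\wedge J_K$ and $\mathcal I=\mathcal I(H,K)$. By (2.3), $\pi(H,K)\le1/5$. Hence $e(H,K)=HK/\mathcal I$ and $\mathcal I\ge5(HK)^{\alpha+1}$. Because the $N_i$ are ordered, the denominator in (2.4) is at least $\{\mathcal I-2(HK)^{\alpha+1}\}/3\ge\mathcal I/5$. Therefore

$$\sum_l\frac{w_l^2}{N_{3l}^2}\le\sum_l\frac{w_l^2}{N_{3l}(H)N_{3l}(K)}\le\frac5{\mathcal I},\qquad \frac{w_l}{N_{3l}}\le\frac{5H^{\alpha+1}}{\mathcal I}.\tag{A.4}$$

Write $u_l=x_l+\xi_l$ and $v_l=x_l+\eta_l$, where $x_l=R(X_{3l-1}-X_{3l})/\sqrt2$. Given $\widehat G$ and the curves, $\xi_l$ and $\eta_l$ are independent and centered. They satisfy the bounds of Lemma A.1(b),(c) with $|O|\simeq N_{3l}$. Decompose $\widetilde\sigma_{JK}-\sigma_{JK}=E^0_{JK}+E^1_{JK}+E^2_{JK}$, where

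$$\begin{aligned}
E^0_{JK}&=D_J(R\sigma R^*-\sigma)D_K,\\
E^1_{JK}&=\sum_lw_lD_J\big(x_l\otimes x_l-R\sigma R^*+x_l\otimes\eta_l+\xi_l\otimes x_l\big)D_K,\\
E^2_{JK}&=\sum_lA_l,\qquad A_l=w_l(D_J\xi_l)\otimes(D_K\eta_l).
\end{aligned}$$

Given $\widehat G$, each of the last two sums has independent centered terms.

*The term $E^0$.* We have $R\sigma R^*-\sigma=R\sigma(R-I)^*+(R-I)\sigma$. Apply Lemma A.1(a) to $\sigma(\cdot,t)$, integrate over $t$, and use $|\sigma|\le M$ and (A.3). This gives

$$\sum_{J\le K\le L}\mathbb E\|E^0_{JK}\|^2\preceq\mathbb E\|(R-I)\sigma\|^2\preceq L^{-2p}+L/N\preceq L^{-2p}.$$

*The term $E^1$.* Since $\mathbb E\|UX\|^4\le\int\mathbb E\delta(t)^4\,\mathbb EX(t)^4\,dt\preceq(L/N)^2$, equations (A.2)–(A.3) and Assumption 3 give $\mathbb E\|D_Kx_l\|^4\preceq K^{-2\alpha}$, and likewise at level $J$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|E^1_{JK}\|^2\preceq\sum_lw_l^2\Big\{(JK)^{-\alpha}+\frac{J^{-\alpha}K+K^{-\alpha}J}{N_{3l}}\Big\}\preceq J^{-\alpha}K\sum_l\frac{w_l^2}{N_{3l}(K)}\preceq\Big(\frac HJ\Big)^\alpha e(H,K).$$

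The last step uses (A.4) and $N_{3l}(H)\le H^{\alpha+1}$.

*The term $E^2$ when $J\le J_K$.* Here $H=J$, and (A.4) gives $\mathbb E\|E^2_{JK}\|^2\preceq JK/\mathcal I=e(J,K)$. Projection onto a convex set containing $\sigma_{JK}$ cannot increase the error. Thus

$$\mathbb E\|\widehat\sigma_{JK}-\sigma_{JK}\|^2\preceq\mathbb E\|E^0_{JK}\|^2+e(J,K).$$

*The term $E^2$ when $J>J_K$.* Here $H=J_K<K$, and (2.3) gives $\mathcal I\simeq H^{\alpha+2}K^{\alpha+1}$. Put $\zeta^2=K/\mathcal I$. We claim that

$$\mathbb E\|E^2_{JK}\|_{S_q}^q\preceq J\zeta^q.\tag{A.5}$$

We apply Lemma A.3, with expectations conditional on $\widehat G$. For a unit vector $f$ in the range of $D_J$, conditional independence, the Cauchy–Schwarz inequality and Lemma A.1(b),(c) give

$$\mathbb E\big\{\langle\xi_l,f\rangle^2\|D_K\eta_l\|^2\big\}\preceq K/N_{3l}^2.$$

Hence $\sum_l\mathbb EA_lA_l^*\le C(K/\mathcal I)D_J$. In the same way, $\sum_l\mathbb EA_l^*A_l\le C(J/\mathcal I)D_K$. The two traces in Lemma A.3 are therefore at most a multiple of

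$$J(K/\mathcal I)^{q/2}+K(J/\mathcal I)^{q/2}\le2J\zeta^q.$$

Each $A_l$ has rank at most one. By Lemma A.1(b) with $r=2q$ and (A.4),

$$\sum_l\mathbb E\|A_l\|_{S_q}^q\preceq(JK)^{q/2}\sum_l\Big(\frac{w_l}{N_{3l}}\Big)^q\preceq J\zeta^q\Big(\frac{JH^{2\alpha+2}}{\mathcal I}\Big)^{(q-2)/2}\le J\zeta^q,$$

because $\mathcal I\ge H^{\alpha+2}K^{\alpha+1}\ge JH^{2\alpha+2}$. This proves (A.5).

Now $\nu_{JK}\simeq H\zeta(H/J)^{\alpha/2}$ and $H\zeta^2=e(H,K)$. Consequently,

$$\big(J\zeta^q\nu_{JK}^{q-2}\big)^{1/(q-1)}\simeq\Big(\frac HJ\Big)^{\vartheta}e(H,K),\qquad \vartheta=\frac{\alpha(q-2)/2-1}{q-1}>0.$$

Lemma A.2 and Jensen's inequality yield

$$\mathbb E\|\widehat\sigma_{JK}-\sigma_{JK}\|^2\preceq\mathbb E\|E^0_{JK}\|^2+(J_K/J)^{\alpha\wedge\vartheta}e(J_K,K).$$

The last term sums geometrically over $J>J_K$. Summing over all blocks gives $O\{L^{-2p}+V_\sigma(L)\}=O(L^{-2p})$. $\square$

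**Proof of Theorem 4.1: lower bound.** Now let $L$ be the smallest level with $V_\sigma(L)\ge L^{-2p}$, so that $r_\sigma\le2(L/2)^{-2p}$. For $K\le L$, let $J_K^*$ be the smallest $J\le K$ with $\pi(J,K)\ge1$, and let $J_K^*=K$ if there is none. By (2.3),

$$\sum_{J\le J_K^*}\{\pi(J,K)\wedge1\}\le3,\qquad \sum_{J_K^*<J\le K}e(J,K)\le e(J_K^*,K).$$

Put $d_{JK}=e(J,K)L^{-2p}/V_\sigma(L)$ for $J\le J_K^*$ and $K\le L$, and $d_{JK}=0$ otherwise. Then

$$d_{JK}\le e(J,K),\qquad \sum_JJ^{\alpha+1}d_{JK}\le3K^{-\alpha},\qquad \tfrac12L^{-2p}\le\sum_{J,K}d_{JK}\le L^{-2p}.\tag{A.6}$$

*Construction.* Let $a=(J,j)$ and $b=(K,k)$ index the test functions of levels at most $L$, and set $c_{ab}=\{d_{JK}/(JK)\}^{1/2}$. For independent uniform signs $\omega_{ab}$, define

$$h_a=\lambda_J^{-1}\sum_bc_{ab}\omega_{ab}\psi_b,\qquad X=\sum_a\lambda_J^{1/2}z_a(\phi_a+h_a)+\sum_b\lambda_K^{1/2}z_b'\psi_b.\tag{A.7}$$

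Given $\omega$, this is a Gaussian process with covariance

$$\begin{aligned}\sigma_\omega={}&\sum_a\lambda_J\phi_a\otimes\phi_a+\sum_b\lambda_K\psi_b\otimes\psi_b\\&+\sum_{a,b}c_{ab}\omega_{ab}(\phi_a\otimes\psi_b+\psi_b\otimes\phi_a)+\sum_{b,b'}\Gamma_{bb'}\psi_b\otimes\psi_{b'},\end{aligned}$$

where $\Gamma_{bb'}=\sum_a\lambda_J^{-1}c_{ab}c_{ab'}\omega_{ab}\omega_{ab'}$. From (A.6) and Lemma A.4(a),

$$\Gamma_{bb}=\frac1K\sum_JJ^{\alpha+1}d_{JK}\le3\lambda_K,\qquad \sup_t\mathbb E_\omega h_a(t)^2\preceq J^{2\alpha+1}\sum_{K\ge J}d_{JK}\preceq1.\tag{A.8}$$

In particular, $\|h_a\|$, which does not depend on $\omega$, is bounded.

*Class membership.* By (A.8), each level $K$ coefficient of $X$ has variance at most $4\lambda_K$. The supports within a level are disjoint, so the level $K$ part of $X$ has pointwise variance $O(K^{-\alpha})$. Gaussianity, Minkowski's inequality and Lemma A.4(b) then give all the conditions on $X$ in Assumptions 1–3, for every $\omega$.

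To check (4.1), note that

$$\mathbb E_\omega\sum_{b\ne b'}\Gamma_{bb'}^2\le\sum_a\|h_a\|^2\sum_bc_{ab}^2\preceq L^{-2p}.$$

For $\Lambda\ge1$, the event $\Omega=\{\sum_{b\ne b'}\Gamma_{bb'}^2\le\Lambda L^{-2p}\}$ therefore has probability at least $1-C/\Lambda$. On $\Omega$, the terms of $\sigma_\omega$ whose first factor has level $K$ have total squared norm

$$O(K\lambda_K^2+\Lambda L^{-2p})=O(\Lambda K^{-2p}),$$

since $2\alpha+1\ge2p$. Lemma A.4(b) and symmetry give (4.1) with a constant of order $\Lambda$.

*Divergences.* Fix $a,b$ and all signs other than $\omega_{ab}$. For subject $i$, let $\Sigma_\pm$ be the covariance matrices of the responses when $\omega_{ab}=\pm1$. Let $g_\pm$ be the corresponding vectors of values of $\phi_a+h_a$, and let $v$ be the vector of values of $\psi_b$. Then

$$\Sigma_+-\Sigma_-=2c_{ab}(g_+v^\top+vg_-^\top),\qquad \Sigma_\pm\ge I+\lambda_Jg_\pm g_\pm^\top+\lambda_Kvv^\top.$$

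The sum of the two Kullback–Leibler divergences between these normal laws is half the squared Frobenius norm of $\Sigma_+^{-1/2}(\Sigma_+-\Sigma_-)\Sigma_-^{-1/2}$. By (A.1), it is at most

$$4c_{ab}^2\big(|\psi_b|_i^2\wedge K^{\alpha+1}\big)\sum_\pm\big(|g_\pm|^2\wedge J^{\alpha+1}\big).$$

By (A.8), $\mathbb E_\omega|\phi_a+h_a|_i^2\le|\phi_a|_i^2+CN_i$. Average the last display first over $\omega$ and then over $j$ and $k$, using concavity and Lemma A.4(a). The result is $O\{c_{ab}^2N_i(J)N_i(K)\}$. Summing over subjects gives $O\{c_{ab}^2\mathcal I(J,K)\}$, which is $O(1)$ by (A.6).

*Conclusion.* We have $\langle\sigma_\omega,\phi_a\otimes\psi_b\rangle=c_{ab}\omega_{ab}$. Given any estimator, truncate its corresponding coefficients to $[-c_{ab},c_{ab}]$. Their total squared error is at most $\|\widetilde\sigma-\sigma_\omega\|^2$, and is also at most $4\sum c_{ab}^2$. By Lemma A.5, its Bayes risk is at least $c\sum c_{ab}^2$, with $c>0$ independent of $\Lambda$.

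Choose $\Lambda$ so that $\mathbb P(\Omega^c)\le c/8$. The signs in $\Omega$ then contribute at least $(c/2)\sum c_{ab}^2\ge cL^{-2p}/4$ to the Bayes risk. $\square$

**Proof of Theorem 4.2.** On a cell $Q$ of length $1/K$,

$$\mathbb E\int_Q(X-\Pi_KX)^2=\int_Q\sigma(t,t)\,dt-\iint_{Q^2}\Pi_K(s,t)\sigma(s,t)\,ds\,dt.$$

The right side is linear in $\sigma$ and vanishes for polynomials of degree less than $m$. Subtracting a Taylor polynomial shows that it is $O(K^{-p-1})$. Hence Assumption 2 holds with $\alpha=p$. Gaussianity gives Assumption 3, and Taylor's theorem gives (4.1). Thus $\mathcal R\preceq r_\sigma$ by Theorem 4.1.

For the lower bound, fix $J\le K$. Use (A.7) with only the $\phi_a$ of level $J$, only the $\psi_b$ of level $K$, and $d_{JK}=K^{-2p}\wedge e(J,K)$. Now $|\Gamma_{bb'}|\le\lambda_K$ for all $b,b'$. By Lemma A.4(c), every $\sigma_\omega$ has Hölder norm at most a multiple of

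$$J^{p+1}\lambda_J+K^{p+1}\lambda_K+K^pd_{JK}^{1/2}\le3.$$

The divergence bound is unchanged, so Lemma A.5 gives $\mathcal R\succeq d_{JK}$.

Finally, the level $L$ of Section 2.2 satisfies $L^{-2p}\ge5/n$. The sum $V_\sigma(2L)$ thus has $O(\log^2n)$ terms, and it exceeds $(2L)^{-2p}/5$. Its largest term shows that $r_\sigma^\circ\succeq r_\sigma/\log^2n$. $\square$

### A.3. Proofs for pooled smoothers and of the corollaries

**Proof of Theorems 3.2 and 4.3.** Let $\widehat f$ be the fit and $f$ the target. Write $\langle g,h\rangle_w=\sum_xw_xg(x)h(x)$, with seminorm $\|\cdot\|_w$.

First take $\mu=0$ and $X_i\equiv z_i$, so that $f$ is constant. The normal equation in the constant direction is $\langle\widehat f,1\rangle_w=\sum_xw_xZ_x$. By (2.5),

$$C_0\,\mathbb E\|\widehat f-f\|^2\ge\mathrm{var}\Big(\sum_xw_xZ_x\Big)\ge\mathrm{var}\Big(\sum_iW_iz_i^d\Big)\ge\sum_iW_i^2.$$

Next fix $K$, put $c=K^{-p-d/2}$, and use the following priors with independent uniform signs.

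- For $d=1$, take $X=0$ and $\mu=c\sum_k\omega_k\psi_{Kk}$. For $a=k$, put $\theta_a=c\omega_k$ and $f_a=\psi_{Kk}$.
- For $d=2$, take $\mu=0$ and $X=c^{1/2}z\sum_k(\omega_k\phi_{Kk}+\omega_k'\psi_{Kk})$. For $a=(j,k)$, put $\theta_a=c\omega_j\omega_k'$ and $f_a=\phi_{Kj}\otimes\psi_{Kk}+\psi_{Kk}\otimes\phi_{Kj}$.

These models belong to the stated classes by Lemma A.4; the case $d=2$ uses $\alpha\le p$. The $K^d$ numbers $\theta_a$ are coefficients of $f$ in an orthonormal system, and $\mathbb E_\omega\{\theta_af(x)\}=c^2f_a(x)$.

By the normal equations, the corresponding coefficient of $\widehat f$ is $\widehat\theta_a=\sum_xw_xg_a(x)Z_x$ for some $g_a\in\mathcal F$. Put $\beta_a=\langle g_a,f_a\rangle_w$. The squared bias of $\widehat\theta_a$, averaged over the signs, is at least $c^2(1-\beta_a)^2$.

The part of $\widehat\theta_a$ of degree $d$ in the errors is uncorrelated with the rest. Hence, by (2.5),

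$$\mathrm{var}(\widehat\theta_a\mid\omega)\ge\sum_xw_x^2g_a(x)^2\ge C_0^{-2}\tau\|g_a\|_w^2.$$

Since $\sum_af_a(x)^2\preceq K^d$, at least half of the indices satisfy $\|f_a\|_w\preceq1$. For these indices $\beta_a^2\preceq\|g_a\|_w^2$, so the Bayes risk of $\widehat\theta_a$ is at least a multiple of $c^2\wedge\tau$. The total risk is thus at least a multiple of $K^{-2p}\wedge K^d\tau$. Taking $K\simeq y=\tau^{-1/(2p+d)}$ gives $\tau^{2p/(2p+d)}$.

Finally, $\tau\ge\sum_iW_i^2/N_i^d$ and $\sum_iW_i=1$. The Cauchy–Schwarz inequality gives

$$2\tau^{\frac{2p}{2p+d}}+\sum_iW_i^2\ge y^{-2p}+\sum_iW_i^2\{1\vee(y/N_i)^d\}\ge y^{-2p}+\frac{y^d}{\sum_i(N_i\wedge y)^d}.\qquad\square$$

**Proof of Corollaries 3.1 and 4.2.** Put $k_*=(n/n_1)^{1/(\alpha+1)}$. We have $\mathcal I(K)\simeq(n+n_1K^{\alpha+1})\wedge N$, and hence $V_\mu(L)\simeq(L\wedge k_*)/n+L/N$. Minimizing over $L$ gives $r_\mu$. Both bounds on $r_d^{\rm pool}$ follow from $\sum_i(N_i\wedge y)^d\le2^dn+n_1y^d$.

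For the covariance, take $L\simeq n^{1/(2p)}$. Then $\mathcal I(J,K)\simeq n+n_1(JK)^{\alpha+1}$ for $J\le K\le L$. Grouping the blocks according to $JK=2^r$ gives

$$V_\sigma(L)\preceq\sum_{r\ge0}\frac{(r+1)2^r}{n+n_12^{r(\alpha+1)}}\preceq\frac{k_*\log n}n.$$

Conversely, the conditions on $\beta$ give $k_*^{-2p}\succeq k_*n^{-1}\log n$ and $k_*^{1/2}\preceq n_1$. The first inequality handles $L<k_*$. If $L\ge k_*$, then $V_\sigma(L)$ contains of order $\log n$ blocks with $k_*/2<JK\le k_*$. By the second inequality, each has $e(J,K)\succeq k_*/n$. $\square$

**Proof of Corollary 4.1.** For $x\ge1$, splitting the sum at $i=nx^{-\kappa}$ gives

$$\sum_i(N_i\wedge x)N_i\preceq nx^{2-\kappa}.$$

This proves the bound on $r_2^{\rm pool}$. If $x\le n^{1/\kappa}$, we also have $\sum_i(N_i\wedge x)^2\succeq nx^{2-\kappa}$.

Take $x=J^{\alpha+1}$. When $x\le n^{1/\kappa}$, these bounds give $\mathcal I(J,K)\simeq nJ^\gamma$. Otherwise $\mathcal I(J,K)\preceq nJ^\gamma\le(JK)^{\alpha+1}$. In both cases,

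$$e(J,K)\simeq(J^{1-\gamma}K/n)\wedge(J^{-\alpha-1}K^{-\alpha}).$$

Let $L\simeq n^{1/(2p+d_*)}$. If $\gamma>1$, then $V_\sigma(L)\preceq L/n\simeq L^{-2p}\simeq e(1,L)$.

If $\gamma<1$, the sum over $J$ is at most a multiple of the value at which the two entries cross. This value is proportional to $K^{(1+\alpha\gamma)/(\alpha+2-\gamma)}$, so it grows geometrically in $K$. For $K=L$, the crossing occurs at $J\simeq L^{(2p-\alpha)/(\alpha+1)}\in[1,L]$, where $e(J,L)\simeq L^{-2p}$.

In either case, $L^{-2p}\preceq r_\sigma^\circ\le r_\sigma\preceq L^{-2p}$. $\square$

### A.4. Technical lemmas

**Lemma A.1.** *Suppose that Assumption 1 holds. Let $Rf=\widehat G^{-1}\Pi_L(\rho f)$ and $\xi=u(O)-R(\mu+X_i)$. Then $\mathbb E(\xi\mid X_i,\widehat G)=0$, and the following hold.*

*(a) The operator norm of $R$ is at most $M^2$, and*

$$Rf=\Pi_Lf+R(f-\Pi_Lf)+Uf,\qquad\|Uf\|\le\|\delta f\|,$$

*where the operator $U$ and the function $\delta$ are determined by $\widehat G$ and $\rho$, and $\sup_t\mathbb E\delta(t)^4\preceq(L/N)^2$.*

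*(b) For $K\le L$, $\mathbb E(\|D_K\xi\|^r\mid\widehat G)\preceq(K/|O|)^{r/2}$ when $r=2$. Under Assumption 3 this holds for $2\le r\le2q$.*

*(c) Under Assumption 3, for any unit vector $f\in\mathcal S_L$, the variable $V_f=\mathbb E(\langle\xi,f\rangle^2\mid X_i,\widehat G)$ satisfies $\mathbb E(V_f^2\mid\widehat G)\preceq|O|^{-2}$.*

**Proof.** The centering follows from $\int B(t)f(t)\rho(t)\,dt=\Pi_L(\rho f)$ and the independence of the reserved times from the other variables.

(a) Define $Gf=\Pi_L(\rho f)$ on $\mathcal S_L$, so that $M^{-1}I\le G\le MI$, and set $U=(\widehat G^{-1}G-I)\Pi_L$. Both $G$ and $\widehat G$ are block diagonal, with one $m\times m$ block per cell. On each cell, let $\delta$ be the operator norm of the corresponding block of $\widehat G^{-1}G-I$. The deterministic assertions follow, and $\delta\le M^2+1$. This also settles the moment bound when $L>N$.

Let $L\le N$. Raising eigenvalues to $1/M$ is the Frobenius projection onto a convex set containing the block of $G$. Thus $\delta$ is at most $M$ times the Frobenius error of the unmodified empirical block. Each entry of that block averages at least $N/3$ i.i.d. variables, which are bounded by $m^2L$ and are nonzero with probability at most $M/L$. The fourth central moment of such an average is $O\{(L/N)^2+(L/N)^3\}$.

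(b) The function $g=\widehat G^{-1}B(t)$ is supported on one cell of length $1/L$ and has $\|g\|\le Mm\sqrt L$. Hence $\int|g|\le Mm$, and

$$\|D_Kg\|\le\|\Pi_Kg\|\le\sup_s\Pi_K(s,s)^{1/2}\int|g|\le Mm^2\sqrt K.$$

For i.i.d. centered Hilbert space variables and $r\ge2$, the Marcinkiewicz–Zygmund inequality gives $\mathbb E\|\sum_{j\le k}Z_j\|^r\le C_rk^{r/2}\mathbb E\|Z_1\|^r$. Apply it conditionally on $(X_i,\widehat G)$ and use $\mathbb E|Y_{ij}|^r\preceq1$.

(c) We have

$$V_f\le\frac1{|O|}\int\big[\{\mu(t)+X_i(t)\}^2+M\big](\widehat G^{-1}f)(t)^2\rho(t)\,dt.$$

Minkowski's integral inequality and $\|\widehat G^{-1}f\|\le M$ complete the proof. $\square$

**Lemma A.2.** *Let $\theta,E,F$ be matrices with $\|\theta\|_{S_1}\le\nu$. Let $\widehat\theta$ be the Frobenius projection of $\theta+E+F$ onto the nuclear norm ball of radius $\nu$. Then*

$$\|\widehat\theta-\theta\|^2\preceq\|E\|^2+\big(\|F\|_{S_q}^q\nu^{q-2}\big)^{1/(q-1)}.$$

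**Proof.** Let $\Delta=\widehat\theta-\theta$. The projection inequality, Schatten norm duality and interpolation between $S_1$ and $S_2$ give

$$\|\Delta\|^2\le\langle E+F,\Delta\rangle\le\|E\|\|\Delta\|+\|F\|_{S_q}(2\nu)^{1-2/q}\|\Delta\|^{2/q}.$$

One of the two terms on the right is at least $\|\Delta\|^2/2$, and the claim follows. $\square$

The next lemma is the matrix Rosenthal inequality [12, Corollary 7.4], applied to Hermitian dilations.

**Lemma A.3.** *If $q$ is a multiple of 4 and the $A_l$ are independent centered random matrices, then*

$$\mathbb E\Big\|\sum_lA_l\Big\|_{S_q}^q\le C_q\Big[\mathrm{tr}\Big\{\Big(\sum_l\mathbb EA_lA_l^*\Big)^{q/2}\Big\}+\mathrm{tr}\Big\{\Big(\sum_l\mathbb EA_l^*A_l\Big)^{q/2}\Big\}+\sum_l\mathbb E\|A_l\|_{S_q}^q\Big].$$

**Lemma A.4.** *There is an orthonormal system $\{\phi_{Kk},\psi_{Kk}:1\le k\le K\}$ in $\mathcal C^m(\mathcal T)$ with the following properties.*

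*(a) At each point, at most one of the $2K$ functions of level $K$ is nonzero, and its square is $O(K)$.*

*(b) If $f=\sum_Kf_K$, where $f_K$ lies in the span of level $K$ and $\|f_K\|\le K^{-\beta}$ with $0<\beta<m$, then $\|f-\Pi_Hf\|\preceq H^{-\beta}$. The same holds for random functions in the norm $(\mathbb E\|\cdot\|^4)^{1/4}$, and for kernels with levels and $\Pi_H$ referring to the first argument.*

*(c) The $\mathcal C^p$ norm of a linear combination at level $K$ is at most $CK^{p+1/2}$ times its largest absolute coefficient. For a linear combination of tensor products of levels $J\le K$, the corresponding factor is $CK^p(JK)^{1/2}$.*

**Proof.** Take an orthonormal wavelet $\psi\in\mathcal C^m(\mathbb R)$ supported in $[0,\ell]$, where $\ell$ is a power of two [6]. Define

$$\phi_{Kk}(t)=(2\ell K)^{1/2}\psi\{2\ell Kt-\ell(k-1)\},\qquad\psi_{Kk}(t)=\phi_{Kk}(t-1/2).$$

Orthonormality and (a) are immediate. Derivatives of order $r\le m$ are $O(K^{r+1/2})$, which gives (c) by disjointness of the supports and interpolation.

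Disjointness also gives $\|f_K^{(m)}\|\preceq K^m\|f_K\|$. Taylor's theorem on each cell then yields

$$\|f_K-\Pi_Hf_K\|\preceq\{1\wedge(K/H)^m\}\|f_K\|.$$

Summing over $K$ proves (b) in each of the three norms. $\square$

The last lemma is an averaged form of Assouad's lemma.

**Lemma A.5.** *Let the data have law $P_\omega$, where the signs $\omega_a$ are independent and uniform. Let $\mathrm{KL}_a$ be the divergence between the laws with $\omega_a=1$ and $\omega_a=-1$, averaged over the other signs. Suppose that the indices are partitioned into groups, on each of which $c_a$ is constant and the average of $\mathrm{KL}_a$ is at most $C$. Then any estimators $\widehat\theta_a$ satisfy*

$$\mathbb E\sum_a(\widehat\theta_a-c_a\omega_a)^2\ge\tfrac14e^{-C}\sum_ac_a^2.$$

**Proof.** A sign error in coordinate $a$ costs at least $c_a^2$. Given the other signs, it has probability at least $\frac14\exp(-D)$, where $D$ is the corresponding divergence [14, Lemma 2.6]. Apply Jensen's inequality over the other signs and then within each group. $\square$
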